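\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\ols}{\textsc{ols}}
\newcommand{\gls}{\textsc{gls}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ch}{\operatorname{ch}_{\max}}

\title{A projection proof that ordinary least squares is minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{w25} considered regression models in which the response may be
misspecified and the errors correlated or heteroscedastic. He proved that
ordinary least squares (\ols) is minimax among generalized least squares
(\gls) estimates if the design is uniform on its support, and gave conditions
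under which it is not minimax. We give a simpler proof. For a uniform design
the \ols\ fitted values are themselves data from the same response model, with
errors that are no worse than the least favourable ones, and on these data
every \gls\ estimate returns the \ols\ estimate. Hence none has a smaller
maximum loss. The same projection idea, with continuity, gives the negative
half of the theorem. A short additional argument yields a necessary and
sufficient condition for minimaxity.
\end{abstract}

\section{Introduction and summary}

An experimenter who distrusts the usual assumptions on the errors in a
regression, but cannot say what should replace them, must still choose an
estimate. For data $y$ and an $n\times p$ model matrix $X$ of rank $p$, each
positive definite `precision' matrix $P$ offers a generalized least squares
(\gls) estimate in the manner of \citet{a35}:
\begin{equation}\label{gls}
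\hat\theta=A_Py,\qquad A_P=(X'PX)^{-1}X'P.
\end{equation}
The choice $P=I_n$ is ordinary least squares (\ols), with matrix $A_I$.

\citet{w25} compared these estimates by their maximum loss, over the
covariance classes of \citet{w24} and the response misspecifications of
\citet{w18}. His main theorem, Theorem~\ref{main} below, says that \ols\ is
minimax when all support points of the design are equally replicated. It also
says that, for other designs meeting certain conditions, \ols\ is not minimax
once bias is weighted heavily enough. The only earlier proof we know is the
original one. It first finds the maximum loss in closed form, and then treats
variance and bias separately. This takes three factorizations exhibiting
differences of matrices as positive semidefinite, Weyl's monotonicity theorem,
and an analysis of the cases of equality.

We compare the estimates before maximizing, and use only the \emph{exact fit}
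property
\begin{equation}\label{exact}
A_PX=I_p.
\end{equation}
All \gls\ estimates agree on data in the column space of $X$. We show that, if
the design is uniform, projecting the data onto this space leaves the
misspecification within its class. Variance and bias are then handled together
in one line, display (\ref{key}), and none of the matrix analysis just
described is needed. The argument applies to every increasing function of the
mean squared error matrix. The closed form serves only to translate the
conclusion into the notation of the original theorem.

Several ingredients are borrowed. The covariance bound (\ref{cov}) and its
proof are from \citet{w24}. The matrices $P_0$ and $P_\varepsilon$, and the
limit $\varepsilon\to0$, are from \citet{w25}, and our derivation of the closed
form is a shortened version of his. Testing a method on inputs for which it
must be exact is a familiar tactic in sampling theory, where there are close
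relatives of the two halves of the comparison. \citet[Theorem 6.2]{ahp13} show
that least squares is the most stable exact reconstruction, even among
nonlinear ones. \citet[Theorem 3.3]{bgm19}, working with frames and subspace
angles, show that weighting by the pseudo-inverse of the Gram matrix is least
sensitive to model error; in our setting this is inequality (\ref{minbias}).
For correctly specified models, minimaxity of least squares under a variance
bound goes back to \citet{hl50} and \citet{r58}. None of these results is
assumed below.

The proof of the theorem consists of Lemma~\ref{proj},
Proposition~\ref{compare} and the first two derivations in the Appendix.
Section~\ref{complements} is a supplement, in which we settle the cases that
the theorem leaves open.

\section{A projection lemma}

Let the design space be $\chi=\{x_1,\dots,x_N\}$, and let $F$ be the
$N\times p$ matrix whose rows are the regressors $f'(x_j)$. A linear change of
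parameter affects neither the predictions nor the Loewner ordering $\preceq$ of
mean squared error matrices. We therefore replace $F$ by a matrix $Q$ with the
same column space and $Q'Q=I_p$.

A design $\xi$ places $n_j$ observations at $x_j$. Its $n\times N$ indicator
matrix $J$ has $J_{ij}=1$ if observation $i$ is made at $x_j$, and $J_{ij}=0$
otherwise. With $X=JQ$, assumed to have rank $p$, the model is
\[
y=X\theta+J\psi+e,\qquad E(e)=0,\qquad \operatorname{cov}(e)=C.
\]
For given $\tau,\eta\ge0$, the contaminant $\psi$ and the covariance matrix $C$
range over
\[
\Psi=\{\psi\in\mathbb{R}^N: Q'\psi=0,\ \|\psi\|\le\tau\},\qquad
\CM=\{C\succeq0:\|C\|_M\le\eta^2\}.
\]
Here $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_M$ is induced by an
arbitrary vector norm $\|\cdot\|_V$. We write $\|\cdot\|_E$ and
$\mathcal{C}_E$ when that norm too is Euclidean. All that we need of $\CM$ is
\begin{equation}\label{cov}
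\eta^2I_n\in\CM,\qquad\text{and}\qquad C\preceq\eta^2I_n
\ \text{ for all } C\in\CM.
\end{equation}
The first statement holds because $\|I_n\|_M=1$. The second holds because
$Cv=\lambda v$ implies $\lambda\|v\|_V=\|Cv\|_V\le\eta^2\|v\|_V$.

Suppose that the design has $q$ support points. Let $Q_+$, $\psi_+$ and $J_+$
consist of the corresponding rows of $Q$, elements of $\psi$ and columns of
$J$. Then $X=J_+Q_+$ and $J\psi=J_+\psi_+$, and $D_+=J_+'J_+$ is the diagonal
matrix of the positive $n_j$. With $\alpha=n/\tr(D_+^{-1})$, put
\[
P_0=\alpha J_+D_+^{-2}J_+',\qquad
P_\varepsilon=(P_0+\varepsilon I_n)/(1+\varepsilon).
\]
The scalar factors make the traces equal to $n$, and have no effect on the
estimates. Although $P_0$ may be singular, $X'P_0X=\alpha Q_+'Q_+$ is
invertible, and we allow in (\ref{gls}) any $P\succeq0$ with $X'PX$
invertible. For $P=P_0$ we obtain
\[
A_0=(Q_+'Q_+)^{-1}Q_+'D_+^{-1}J_+',
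\]
which averages the replicates and fits the averages by unweighted least
squares. The design is \emph{uniform} on its support if $D_+=kI_q$ for some
$k$. In that case $X'X=kQ_+'Q_+$, and so $A_0=A_I$.

\begin{lemma}\label{proj}
For any design and any $\psi\in\Psi$ there is $\tilde\psi\in\Psi$ with
$J\tilde\psi=XA_0J\psi$.
\end{lemma}

\begin{proof}
Let $\beta=A_0J\psi=(Q_+'Q_+)^{-1}Q_+'\psi_+$, so that $Q_+\beta$ is the
orthogonal projection of $\psi_+$ onto the column space of $Q_+$. Form
$\tilde\psi$ from $\psi$ by replacing $\psi_+$ with $Q_+\beta$ and keeping the
other elements. The replacement does not change $Q_+'\psi_+$ and does not
increase $\|\psi_+\|$, so $\tilde\psi\in\Psi$. Finally
$J\tilde\psi=J_+Q_+\beta=X\beta$.
\end{proof}

By (\ref{exact}), $A_PJ\tilde\psi=A_0J\psi$. Thus any bias that Nature can
inflict on $A_0$ can be inflicted on every \gls\ estimate.

\section{Least squares estimates when the design is uniform or the response
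is correct}

Since $\hat\theta-\theta=A_P(J\psi+e)$, the mean squared error matrix of
(\ref{gls}) is
\[
S(\psi,C\mid P)=A_P\,(C+J\psi\psi'J')\,A_P'.
\]

\begin{proposition}\label{compare}
Suppose that the design is uniform on its support, or that $\tau=0$. If $\Phi$
is non-decreasing in the Loewner ordering, then $P=I_n$ minimizes
$\sup_{\Psi\times\CM}\Phi\{S(\psi,C\mid P)\}$.
\end{proposition}

\begin{proof}
Let $H=XA_I$ be the orthogonal projector onto the column space of $X$, and take
$(\psi,C)\in\Psi\times\CM$. There is $\tilde\psi\in\Psi$ with
$J\tilde\psi=HJ\psi$: use Lemma~\ref{proj} if the design is uniform, and
$\tilde\psi=0$ if $\tau=0$. By (\ref{exact}), $A_I=A_PH$. By (\ref{cov}),
$HCH\preceq\eta^2H\preceq\eta^2I_n$. Hence, for every $P$,
\begin{equation}\label{key}
S(\psi,C\mid I_n)=S(\tilde\psi,HCH\mid P)\preceq S(\tilde\psi,\eta^2I_n\mid P).
\end{equation}
Since $(\tilde\psi,\eta^2I_n)\in\Psi\times\CM$, the result follows on applying
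$\Phi$.
\end{proof}

The case $\tau=0$ is the result of \citet{w25} for correctly specified
responses. As there, $\CM$ may be replaced by any subclass containing
$\eta^2I_n$, since only (\ref{cov}) was used.

\begin{remark}
For $\mathcal{C}_E$ even linearity is unnecessary. Let the design be uniform,
and allow all error distributions with mean zero and covariance in
$\mathcal{C}_E$, singular ones included. Then $Hy=X\theta+J\tilde\psi+He$ obeys
the model whenever $y$ does. Any estimate $T$ with $T(Xb)=b$ for all $b$ has
$T(Hy)=A_Iy$. So \ols\ is minimax among all such estimates, for any loss
determined by the distribution of $\hat\theta-\theta$.
\end{remark}

\section{Minimax precision matrices for prediction}

The loss used by \citet{w25} for misspecified responses is the integrated mean
squared prediction error
\[
\I(\psi,\xi\mid C,P)=E\|Q\hat\theta-(Q\theta+\psi)\|^2 .
\]
Write $U=J'PJ$ and $V=J'P^2J$, let $\ch$ denote the largest eigenvalue, and
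define
\begin{align*}
\I_0(\xi,P)&=\tr\{(Q'UQ)^{-1}(Q'VQ)(Q'UQ)^{-1}\},\\
\I_1(\xi,P)&=\ch\{(Q'UQ)^{-1}(Q'U^2Q)(Q'UQ)^{-1}\},\\
\I_\nu(\xi,P)&=(1-\nu)\,\I_0(\xi,P)+\nu\,\I_1(\xi,P),\qquad 0\le\nu\le1.
\end{align*}
Theorems \ref{closed} and \ref{main} are due to \citet{w25}. We prove them, and
Theorem~\ref{iff}, in the Appendix.

\begin{theorem}\label{closed}
If $N>p$, the maximum of $\I(\psi,\xi\mid C,P)$ over $\Psi\times\CM$ is
$\eta^2\I_0(\xi,P)+\tau^2\I_1(\xi,P)$. When $\tau^2+\eta^2>0$ this equals
$(\tau^2+\eta^2)\,\I_\nu(\xi,P)$, for $\nu=\tau^2/(\tau^2+\eta^2)$.
\end{theorem}

The condition $N>p$, implicit in the original, says only that misspecification
is possible. It is not needed for the main theorem.

\begin{theorem}\label{main}
(i) If the design is uniform on its support, and in particular if $P_0=I_n$,
then \ols\ is minimax: for every $\nu\in[0,1]$,
\[
\I_\nu(\xi,I_n)=\min_{P\succ0}\I_\nu(\xi,P).
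\]
(ii) Suppose that the equation
\begin{equation}\label{cond}
\ch\{(Q_+'D_+Q_+)^{-1}(Q_+'D_+^2Q_+)(Q_+'D_+Q_+)^{-1}\}
=\ch\{(Q_+'Q_+)^{-1}\}
\end{equation}
fails. Then the design is not uniform, and there are $\varepsilon_0>0$ and
$\nu_0\in(0,1)$ such that
\[
\I_\nu(\xi,P_\varepsilon)<\I_\nu(\xi,I_n)
\quad\text{for all }\varepsilon\in(0,\varepsilon_0]\text{ and }\nu\in(\nu_0,1].
\]
For these $\nu$, \ols\ is not minimax.
\end{theorem}

\begin{remark}
The original statement of (ii) assumes in addition that $P_0\ne I_n$ and that
\begin{equation}\label{extra}
(Q_+'Q_+)^{-1}(Q_+'D_+^{-1}Q_+)(Q_+'Q_+)^{-1}\ne(Q_+'D_+Q_+)^{-1}.
\end{equation}
We use neither assumption. That statement leaves the range of $\varepsilon$
implicit, and its proof takes $0<\varepsilon\le\varepsilon_0$, as we do.
Example~2 shows that this restriction cannot be dropped.
\end{remark}

\subsection{Complements and examples}\label{complements}

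Theorem~\ref{main} does not decide minimaxity for non-uniform designs which
satisfy (\ref{cond}), nor for small positive $\nu$ when (\ref{cond}) fails. It
turns out that there is no positive threshold in $\nu$ once all precision
matrices may compete.

\begin{theorem}\label{iff}
For any design and any $\nu\in(0,1]$, $P=I_n$ minimizes $\I_\nu(\xi,P)$ over
$P\succ0$ if and only if (\ref{cond}) holds.
\end{theorem}

In both examples $f(x)=(1,x)'$ and $\chi=\{-1,-\frac12,0,a,1\}$, with
$\frac12\le a<1$. The design places $2,3,6$ observations at $-1,0,1$, so that
$\alpha=11$ and $P_0\neq I_n$. Condition (\ref{extra}) says that $A_0y$ and
$A_Iy$ have different covariance matrices when $C=I_n$. It holds here, the
variances of the two slope estimates being $1/6$ and $11/72$. In terms of the
original regressors, $\I_1(\xi,P)=\ch\{GG'F'F\}$, where
\[
G=(F_+'WF_+)^{-1}F_+'W,\qquad W=J_+'PJ_+,\qquad
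F'F=\begin{pmatrix}5&a-\frac12\\[2pt] a-\frac12&\frac94+a^2\end{pmatrix},
\]
and $F_+$ consists of the rows of $F$ on the support. For $P=P_0$ we have
$GG'=\diag(1/3,1/2)$. For $P=I_n$ the rows of $G$ are $(1,1,1)/3$ and
$(-5,-2,7)/12$, so that $GG'=\diag(1/3,13/24)$.

\medskip\noindent\textbf{Example 1: A non-uniform design for which \ols\ is
minimax.} If $a=\frac12$ then both sides of (\ref{cond}) equal $5/3$. Neither
part of Theorem~\ref{main} applies, but \ols\ is minimax by Theorem~\ref{iff}.

\medskip\noindent\textbf{Example 2: Large $\varepsilon$.} If $a>\frac12$ then
both matrices $GG'F'F$ above have positive elements. Their first rows agree,
and the second row is larger for $P=I_n$. By the quadratic formula so is the
largest eigenvalue, and (\ref{cond}) fails. Now take $\varepsilon=11$. Then $W$
is proportional to $\diag(3,4,7)$, and the first row of $G$ is $(21,20,21)/62$.
At $a=\frac12$ this gives
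\[
\I_1(\xi,P_\varepsilon)\ge5\cdot\frac{1282}{3844}>\frac53=\I_1(\xi,I_n).
\]
By continuity $\I_1(\xi,P_\varepsilon)>\I_1(\xi,I_n)$ for $a$ slightly above
$\frac12$ as well, where all the original hypotheses of
Theorem~\ref{main}(ii) hold.

\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{closed}]
Put $B=A_PJ=(Q'UQ)^{-1}Q'U$. The bias is $B\psi$, we have $BQ=I_p$, and the
definitions read
\begin{equation}\label{norms}
\I_0(\xi,P)=\tr(A_PA_P'),\qquad \I_1(\xi,P)=\ch(BB')=\|A_PJ\|_E^2 .
\end{equation}
The class $\Psi$ is the image of the ball of radius $\tau$ under the projector
$I_N-QQ'$, and $B(I_N-QQ')B'=BB'-I_p$. Hence
\begin{equation}\label{bias}
\max_\Psi\|B\psi\|^2=\tau^2\{\I_1(\xi,P)-1\}.
\end{equation}
Since $\tr S=\tr(A_PCA_P')+\|B\psi\|^2$, it follows from (\ref{cov}) that
\begin{equation}\label{trace}
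\max_{\Psi\times\CM}\tr S(\psi,C\mid P)
=\eta^2\I_0(\xi,P)+\tau^2\{\I_1(\xi,P)-1\}.
\end{equation}
Finally, $Q'\psi=0$ gives $\I(\psi,\xi\mid C,P)=\tr S+\|\psi\|^2$. We now use
$N>p$: by homogeneity the maximum in (\ref{bias}) is attained with
$\|\psi\|=\tau$, so the maximum of $\I$ is (\ref{trace}) plus $\tau^2$.
\end{proof}

Equation (\ref{bias}) is a form of the classical fact that a non-trivial
projector, here $QB$, has the same norm as its complement; see \citet{s06}.

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Take $\eta^2=1-\nu$ and $\tau^2=\nu$. Then (\ref{trace}) equals
$\I_\nu(\xi,P)-\nu$, and Proposition~\ref{compare} with $\Phi=\tr$ says that
$P=I_n$ minimizes it. If $P_0=I_n$ then $n=\operatorname{rank}P_0\le q$, so no
point is replicated and the design is uniform.

(ii) By Lemma~\ref{proj} every bias of $A_0$ is also a bias of $A_P$. So
(\ref{bias}), with $\tau=1$, gives for any design
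\begin{equation}\label{minbias}
\I_1(\xi,P_0)\le\I_1(\xi,P)\quad\text{for all }P.
\end{equation}
The matrix $U$ vanishes off the support. On the support it equals $D_+$ if
$P=I_n$, and $\alpha I_q$ if $P=P_0$. Thus (\ref{cond}) is the equation
$\I_1(\xi,I_n)=\I_1(\xi,P_0)$. If it fails then $A_0\ne A_I$, so the design is
not uniform, and (\ref{minbias}) gives $\I_1(\xi,P_0)<\I_1(\xi,I_n)$. This is
the required inequality at $(\varepsilon,\nu)=(0,1)$. Both of its sides are
continuous in $(\varepsilon,\nu)$ there, since $X'P_0X$ is invertible, and so it
holds in a neighbourhood of that point.
\end{proof}

The last proof uses the standard fact, verified below, that every left inverse
of $X$ is some $A_P$. It sets a first-order gain against a second-order cost,
as \citet{hk70} did for ridge regression with the roles of bias and variance
reversed.

\begin{proof}[Proof of Theorem~\ref{iff}]
By Proposition~\ref{compare} and (\ref{trace}), with $\tau=0$ and $\eta=1$,
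\ols\ always minimizes $\I_0$. If (\ref{cond}) holds then by (\ref{minbias}) it
minimizes $\I_1$ too, and hence $\I_\nu$.

If (\ref{cond}) fails then $\delta=\I_1(\xi,I_n)-\I_1(\xi,P_0)>0$. For
$0<t<1$ put
\[
\Delta=A_0-A_I,\qquad A=A_I+t\Delta,\qquad P=A'A+I_n-H,
\]
so that $\Delta X=0$ and $AX=I_p$. If $z'Pz=\|Az\|^2+\|z-Hz\|^2$ vanishes then
$z=Xb$ with $b=Az=0$; thus $P\succ0$. Also $X'P=A$, whence $A_P=A$. Now apply
(\ref{norms}). Since $\Delta A_I'=\Delta X(X'X)^{-1}=0$, and since a squared
norm is convex,
\[
\I_0(\xi,P)=\I_0(\xi,I_n)+t^2\tr(\Delta\Delta'),\qquad
\I_1(\xi,P)\le\I_1(\xi,I_n)-t\delta .
\]
Therefore
$\I_\nu(\xi,P)-\I_\nu(\xi,I_n)\le(1-\nu)t^2\tr(\Delta\Delta')-\nu t\delta$,
which is negative for small $t$.
\end{proof}

\end{document}
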